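# Token Profiles: Towards Sharp Gradient Bounds for Normalized Attention via Tail Averages

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalizing queries, keys and values is a common way to stabilize transformer training. The main theorem of HybridNorm (Zhuo et al., 2025) supports this practice with upper bounds on twelve weight gradients, four each for Pre-Norm, QK-Norm and QKV-Norm. In this paper, we determine the worst-case order of all twelve, with matching lower bounds in the sequence length, both dimensions and the weights. The five earlier bounds that involve a smallest singular value fail for almost all weights once the model has four or more heads. The correct replacement is a norm of the **token profile**, the list of inverse lengths of the projected unit tokens. We identify this norm up to absolute constants, and it differs for queries, keys and values. For noisy, arbitrarily dependent tokens, we obtain bounds in terms of the weights alone, governed by their distance to low rank, with an optimal rank threshold. Finally, we prove that the worst-case growth of activations over $T$ gradient steps is $e^{\Theta(T^2)}$ for Pre-Norm, $e^{\Theta(T)}$ for QK-Norm and $\Theta(T)$ for QKV-Norm.

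## 1 Introduction

The stability of transformer training depends on where normalization is placed. Pre-Norm normalizes the input of attention. QK-Norm also normalizes queries and keys [2, 3], and QKV-Norm normalizes queries, keys and values [4].

Zhuo et al. [1, Theorem 2] compare these schemes by bounding the derivative of the attention output with respect to each weight matrix. Their bounds grow as $s$ or $s^{3/2}$ in the sequence length $s$. For a normalized projection $W$, they contain the factor $1/\sigma_{\min}(W)$. Fewer weight matrices appear in the bounds as more projections are normalized, which suggests a ranking by stability.

Upper bounds alone cannot establish that ranking. Moreover, the factor $1/\sigma_{\min}(W)$ comes from the inequality $|W^\top x|\ge\sigma_{\min}(W)|x|$, which fails when the head is narrower than the model, because $W^\top$ then has a kernel. We find the quantities that govern these gradients and prove that they cannot be improved. Appendix A discusses related work. Our contributions are as follows:

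- We give matching upper and lower bounds for all twelve gradients. The lower bounds hold for every fixed choice of weights in general position and every token profile above an explicit threshold (Theorem 2).
- For noisy tokens, we replace the smallest singular value by the Frobenius distance to matrices of rank $r$. The optimal $r$ is $2$ for queries and $\Theta(\min\{\log s,\sqrt{d_k}\})$ for keys and values, where $d_k$ is the head dimension (Theorem 3).
- We prove the ranking proposed in [1] as a statement about worst-case gradient descent, with a sharp rate for each scheme (Theorem 4).

## 2 Preliminaries

**Notation.** Write $m=d_k$ and assume $d\ge m\ge2$ and $s\ge2$. The Euclidean norm of a vector or tensor is $|\cdot|$. Put $P(v)=I-vv^\top$, and
$$\beta=\sqrt m,\qquad \Lambda=e^{2\beta},\qquad L=1+2\beta .$$

**Attention Head.** As in [1], we study one unmasked head and use $\mathrm{Norm}(x)=\sqrt n\,x/|x|$ on $\mathbb R^n$. The tokens are $x_1,\dots,x_s\in\mathbb R^d$, and the weights are $W_Q,W_K,W_V,W_O^\top\in\mathbb R^{d\times m}$. The output $S$ has rows
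$$S_i=\sum_jA_{ij}y_j,\qquad A_{ij}=\frac{e^{\ell_{ij}}}{\sum_l e^{\ell_{il}}},\qquad y_j=W_O^\top\nu_j .$$
We set $B=W_VW_O$ and study $G_\bullet=\|\partial S/\partial W_\bullet\|_F$.

### 2.1 Pre-Norm, QK-Norm and QKV-Norm

Let $u_j,q_j,k_j,v_j$ be the unit vectors along $x_j,W_Q^\top x_j,W_K^\top x_j,W_V^\top x_j$. We consider only inputs for which every vector that the scheme normalizes is nonzero. "QK-Norm" always means Pre-Norm together with QK-Norm.

| Scheme | Logit $\ell_{ij}$ | Value $\nu_j$ | Bound $Y$ on $\lvert y_j\rvert$ |
|---|---|---|---|
| Pre-Norm | $\frac d{\sqrt m}u_i^\top W_QW_K^\top u_j$ | $\sqrt d\,W_V^\top u_j$ | $\sqrt d\,\lVert B\rVert_2$ |
| QK-Norm | $\beta\langle q_i,k_j\rangle$ | $\sqrt d\,W_V^\top u_j$ | $\sqrt d\,\lVert B\rVert_2$ |
| QKV-Norm | $\beta\langle q_i,k_j\rangle$ | $\sqrt m\,v_j$ | $\sqrt m\,\lVert W_O\rVert_2$ |

## 3 Token Profiles

**Profiles and Tail Averages.** The *profile* of a normalized projection $W_\bullet$ is the vector with entries
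$$\rho_j^\bullet=|x_j|/|W_\bullet^\top x_j|,\qquad j=1,\dots,s .$$
Let $\rho^*$ be the step function on $(0,1]$ that lists these entries in decreasing order on intervals of length $1/s$. The average of the largest fraction $t$ is
$$M_t(\rho)=\frac1t\int_0^t\rho^*=\max\Big\{\sum_j\pi_j\rho_j:\ \sum_j\pi_j=1,\ 0\le\pi_j\le\frac1{ts}\Big\}.\tag{1}$$
This is the conditional value at risk [14]. It is nonincreasing in $t$, equals $\max_j\rho_j$ for $t\le1/s$, and satisfies
$$\rho^*(t)\le M_t,\qquad M_{t'}\ge M_t/2\quad\text{for }t'\le2t.\tag{2}$$

**Three Profile Norms.** With $\omega(t)=\sqrt{(1+\log(\Lambda t))/L}$, define
$$N_Q=\Big(\frac1s\sum_j(\rho_j^Q)^2\Big)^{1/2},\qquad N_K=\max_{1/\Lambda\le t\le1}\omega(t)M_t(\rho^K),\qquad N_V=M_{1/\Lambda}(\rho^V).$$
These norms treat outliers differently. Suppose $s\ge\Lambda$ and one entry $R$ tends to infinity. Then $N_Q\sim R/\sqrt s$, $N_K\sim R\Lambda/(s\sqrt L)$ and $N_V\sim R\Lambda/s$.

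**Remark 1.** The closest result is [1, Theorem 2]. For square invertible projections, where its singular value step is valid, $N_\bullet\le1/\sigma_{\min}(W_\bullet)$. Our theorem then gives bounds of the same form, with $\sqrt s$ in place of $s$ and $s^{3/2}$. The dimension factors also differ: the proof in [1] uses $\|\mathrm{Norm}(X)\|_F=\sqrt s$, whereas the value is $\sqrt{sd}$.

## 4 Theoretical Analysis

### 4.1 Sharp Gradient Bounds

**Theorem 1** (Informal version of Theorem 2). *The worst-case value of $G_\bullet$ has order $\sqrt s\,U_\bullet$, where $U_\bullet$ is given in Table 1.*

**Table 1.** Gradient scales $U_\bullet$. The lower bounds marked † carry an angle factor $\alpha$, defined in Appendix B.1.

| Weight | Pre-Norm | QK-Norm | QKV-Norm |
|---|---|---|---|
| $W_O$ | $d\lVert W_V\rVert_2$ | $d\lVert W_V\rVert_2$ | $\sqrt{dm}$ |
| $W_V$ | $\sqrt d\lVert W_O\rVert_F$ | $\sqrt d\lVert W_O\rVert_F$ | $\sqrt m\lVert W_O\rVert_F\,N_V$ |
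| $W_Q$ | $\sqrt{d^3/m}\,\lVert W_K\rVert_2\lVert B\rVert_2$ | $\sqrt{dm}\,\lVert B\rVert_2\,N_Q$ † | $m\lVert W_O\rVert_2\,N_Q$ |
| $W_K$ | $\sqrt{d^3/m}\,\lVert W_Q\rVert_2\lVert B\rVert_2$ † | $\sqrt{dm}\,\lVert B\rVert_2\,N_K$ † | $m\lVert W_O\rVert_2\,N_K$ |

The coupling described in [1] is therefore real. Multiply $W_K$ by $\lambda\ge1$ and $W_V$ by $\mu\ge1$, keeping the query profile fixed. The worst-case query gradient grows by $\Theta(\lambda\mu)$, $\Theta(\mu)$ and $\Theta(1)$ in the three schemes.

However, when $d>3m$, almost every choice of weights admits arbitrarily large profiles. The five gradients whose entries contain a profile norm are then unbounded over unit tokens. No finite bound in terms of the weights alone holds for all inputs.

### 4.2 Benefits of Bounded Logits

Such a bound does hold in mean square once tokens carry Gaussian noise. Let
$$F_p(W)=\Big(\sum_{i>p}\sigma_i(W)^2\Big)^{1/2},\qquad r=\max\big\{2,\lceil\min(\log s,2\sqrt m)\rceil\big\},$$
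with singular values in decreasing order. At noise level $\tau$, Theorem 3 replaces $N_Q$ in Table 1 by $O(\sqrt d/(\tau F_2(W_Q)))$. It replaces $N_K$ and $N_V$ by $O(\sqrt d/(\tau F_r(W_\bullet)))$. Tokens may be arbitrarily dependent.

Because the logits are bounded, $r$ eventually stops growing with $s$. For $m=64$ and $s=4096$, we have $r=9$: the bound discards nine singular values and uses the total mass of the other 55. A few small singular values are harmless.

### 4.3 Growth During Training

Zhuo et al. argue informally that coupled gradients create a feedback loop. Theorem 4 gives its worst-case strength. Under Pre-Norm, $W_V$ and $W_O$ amplify each other exponentially, and their product sets the rate at which $W_Q$ and $W_K$ amplify each other. Activations can thus reach $e^{\Theta(T^2)}$. QK-Norm removes the second loop and gives $e^{\Theta(T)}$. QKV-Norm removes both and gives $\Theta(T)$.

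## 5 Conclusion

We have determined the worst-case weight gradients of an attention head under three normalization schemes. Normalizing a projection removes its scale from the other gradients, but makes its own gradient sensitive to tokens near its kernel. Three profile norms measure this sensitivity sharply. For noisy tokens it is controlled by the distance to low rank, and under gradient descent the three schemes have distinct worst-case growth rates.

# Appendix

## A Related Work

**Derivatives of Attention.** Formulas for the weight Jacobians appear in [5, 1]. Yudin et al. [9, Proposition 2] bound their spectral norms for unnormalized projections, using $\|X\|_2$ and the attention probabilities. Castin et al. [6] write the input Jacobian through attention-weighted covariances, and [7, 8] obtain length-free bounds by treating each token separately. We use both ideas. The seven upper bounds in Table 1 without a profile norm follow readily from them. Our contributions to the table are the profile norms and the matching lower bounds.

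**Normalization Inside Attention.** Qi et al. [10] prove Lipschitz bounds for cosine attention with a smoothing constant. Choi et al. [11] bound QK-Norm perturbations under a uniform lower bound on projected lengths, which amounts to bounding $\max_j\rho_j$. Chen et al. [12] relate key and value gradients to the attention a token receives. Gu et al. [13] classify growth with depth, whereas Theorem 4 concerns growth with training time.

**Noisy Inputs.** Our noise model follows smoothed analysis [15]. Negative moments of Gaussian images are a standard tool, see [16]. Lemma 4 is an estimate of this kind, proved here in the form we need.

## B Theoretical Gradient Analysis

### B.1 Theorem 2

We begin with a row-wise form of the formulas in [5, 1]. Let $D_i^\bullet=\partial S_i/\partial W_\bullet$, so that $G_\bullet^2=\sum_i|D_i^\bullet|^2$.

**Lemma 1.** *Up to the order of tensor indices, $D_i^O=\sum_jA_{ij}\nu_j\otimes I_d$. For Pre-Norm and QK-Norm, $D_i^V=\sqrt d\sum_jA_{ij}u_j\otimes W_O^\top$. For QKV-Norm,*
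$$D_i^V=\sqrt m\sum_jA_{ij}\rho_j^V\,u_j\otimes W_O^\top P(v_j).\tag{3}$$
*For Pre-Norm,*
$$D_i^Q=\frac d{\sqrt m}\sum_jA_{ij}(y_j-S_i)\otimes u_i\otimes W_K^\top u_j,\qquad D_i^K=\frac d{\sqrt m}\sum_jA_{ij}(y_j-S_i)\otimes u_j\otimes W_Q^\top u_i.\tag{4}$$
*For QK-Norm and QKV-Norm,*
$$D_i^Q=\beta\rho_i^Q\sum_jA_{ij}(y_j-S_i)\otimes u_i\otimes P(q_i)k_j,\tag{5}$$
$$D_i^K=\beta\sum_jA_{ij}\rho_j^K(y_j-S_i)\otimes u_j\otimes P(k_j)q_i.\tag{6}$$

A key attracts the most attention when it is parallel to the query, but then $P(k_j)q_i=0$. The next lemma quantifies this trade-off.

**Lemma 2.** *Let $\xi_j\ge0$, and let $\pi$ be a probability vector with $\pi_j\le(\Lambda/s)e^{-\xi_j}$. Then*
$$\sum_j\pi_j\rho_j^K\sqrt{2\xi_j/\beta}\le5N_K.$$

Call the weights *generic* if $d>3m$, $W_O\ne0$, and $\mathbf W=[W_Q\ W_K\ W_V]$ has rank $3m$. For generic weights, let $\gamma=\sigma_{\min}(\mathbf W)$ and fix a unit vector $z\in\ker\mathbf W^\top$. Let $\Pi$ be the orthogonal projection onto $\ker W_Q^\top\cap\ker W_K^\top$, and set
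$$\alpha=\|\Pi B\|_2/\|B\|_2\in(0,1].$$
This factor is unchanged by rescaling any weight. It equals $1$ when the columns of $W_V$ are orthogonal to those of $W_Q$ and $W_K$, which is compatible with any singular values of the four weights. For independent centered Gaussian weights with i.i.d. entries, $\mathbb E\alpha^2\ge1-2m/d>1/3$, as one sees by applying $\Pi$ to a top left singular vector of $B$.

**Lemma 3.** *Fix generic weights, profiles with all entries at least $2/\gamma$, unit vectors $q_j,k_j$, and signs $\zeta_j$. There is an input with these profiles, queries and keys, and with $\zeta_j\langle u_j,z\rangle\ge1/2$. In addition:*

1. *For QKV-Norm, the unit vectors $v_j$ can be prescribed freely. In particular, for any signs $\epsilon_j$, we can have $y_j=\epsilon_jy$ with $|y|=Y$.*
2. *For QK-Norm and any signs $\epsilon_j$, we can have $y_j=\epsilon_jy$ with $|y|=\alpha Y/8$.*

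These lemmas yield the main result.

**Theorem 2.** *Let $U_\bullet$ be any entry of Table 1.*

*(a) For all weights and inputs, $G_\bullet\le C\sqrt s\,U_\bullet$. Here $C=10$ for the two entries containing $N_K$, and $C=1$ for the other ten.*

*(b) Fix any generic weights and any profiles with all entries at least $2/\gamma$. There is an input with $G_\bullet\ge c\sqrt s\,U_\bullet$, where $c=\alpha/176$ for the entries marked † and $c=1/22$ otherwise. If the entry contains a profile norm, this input has exactly the prescribed profiles.*

*(c) For generic weights, $\sup_XG_\bullet=\sqrt s\,U_\bullet$ for all three $W_O$ entries and for the Pre-Norm and QK-Norm $W_V$ entries.*

### B.2 Proof of Lemma 1

Differentiating the softmax gives
$$\mathrm dS_i=\sum_jA_{ij}\,\mathrm dy_j+\sum_jA_{ij}(y_j-S_i)\,\mathrm d\ell_{ij}.\tag{7}$$
Differentiating $q_j=W_Q^\top u_j/|W_Q^\top u_j|$ gives $\mathrm dq_j=\rho_j^QP(q_j)(\mathrm dW_Q)^\top u_j$. The same formula holds for $k_j$ and $v_j$. Substituting the definitions of Section 2.1 into (7) proves each identity. ∎

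### B.3 Proof of Lemma 2

Scale so that $N_K=1$, and order the indices by decreasing $\rho_j^K$. View $s\pi_j$ and $\xi_j$ as step functions $f$ and $\xi$ on $(0,1]$. Then $\int f=1$ and $f\le\Lambda e^{-\xi}$. We split $I=\int f\sqrt\xi\,\rho^*$ into three parts.

On $(0,1/\Lambda]$, we have $f\sqrt\xi\le\Lambda/\sqrt{2e}$. Also $\int_0^{1/\Lambda}\rho^*=M_{1/\Lambda}/\Lambda\le\sqrt L/\Lambda$. This part is at most $\sqrt{L/(2e)}$.

For $t>1/\Lambda$, put $\lambda(t)=1+\log(\Lambda t)\ge1$. By (2), $\rho^*(t)\le1/\omega(t)=\sqrt{L/\lambda(t)}$. Hence the part where $\xi\le2\lambda$ is at most $\sqrt{2L}\int f=\sqrt{2L}$.

The function $\sqrt\xi e^{-\xi}$ decreases for $\xi\ge1/2$. So wherever $\xi>2\lambda$,
$$f\sqrt\xi\,\rho^*\le\sqrt{2L}\,\Lambda e^{-2\lambda}=\frac{\sqrt{2L}}{e^2\Lambda t^2}.$$
The integral of the right side over $t>1/\Lambda$ is at most $e^{-2}\sqrt{2L}$.

Adding the three parts gives $I\le2.04\sqrt L$. Since $2L/\beta\le6$, we obtain $\sqrt{2/\beta}\,I\le5$. ∎

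### B.4 Proof of Lemma 3

Write $\mathbf W(\mathbf W^\top\mathbf W)^{-1}=[R_Q\ R_K\ R_V]$. This matrix is a right inverse of $\mathbf W^\top$ and has norm $1/\gamma$. For QKV-Norm, put
$$u_j'=R_Qq_j/\rho_j^Q+R_Kk_j/\rho_j^K+R_Vv_j/\rho_j^V.$$
Then $|u_j'|\le\sqrt3/2$ and $u'_j\perp z$. The unit token $u_j=u_j'+\zeta_j(1-|u_j'|^2)^{1/2}z$ has the required projections and component along $z$. To obtain $y_j=\epsilon_jy$, take $v_j=\epsilon_jv$ with $|W_O^\top v|=\|W_O\|_2$.

For QK-Norm, let $a$ be a top left singular vector of $\Pi B$. It lies in the column space of $\mathbf W$ and satisfies
$$W_Q^\top a=W_K^\top a=0,\qquad |B^\top a|=\alpha\|B\|_2.\tag{8}$$
Replace the last term of $u_j'$ by $\epsilon_ja/8$. Then $|u_j'|\le1/\sqrt2+1/8<\sqrt3/2$, and we define $u_j$ as before. Since $W_V^\top$ annihilates $R_Q$, $R_K$ and $z$, we have $y_j=\epsilon_j\sqrt d\,B^\top a/8$. ∎

### B.5 Proof of Theorem 2

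**Upper Bounds.** We show $|D_i^\bullet|\le CU_\bullet$ for each $i$. For the five entries in (c), this follows from Lemma 1 and the triangle inequality. Next,
$$\sum_jA_{ij}|y_j-S_i|\le\Big(\sum_jA_{ij}|y_j|^2-|S_i|^2\Big)^{1/2}\le Y.$$
With (4), this gives the two remaining Pre-Norm bounds. For normalized queries we instead sum over rows: (5) gives $|D_i^Q|\le\beta Y\rho_i^Q$, so $G_Q\le\sqrt s\,\beta YN_Q$.

For normalized logits, fix $i$ and put $\xi_j=\beta-\ell_{ij}\ge0$. Every logit is at least $-\beta$, so
$$A_{ij}\le\frac\Lambda se^{-\xi_j},\qquad |P(k_j)q_i|^2=1-(1-\xi_j/\beta)^2\le\frac{2\xi_j}\beta.$$
Equations (1) and (3) now give $|D_i^V|\le\sqrt m\|W_O\|_FN_V$. Equation (6), Lemma 2 and $|y_j-S_i|\le2Y$ give $|D_i^K|\le10\beta YN_K$. This proves (a).

**Exact Entries.** Take all tokens equal to a unit vector $u$. Then $|D_i^O|=d|W_V^\top u|$ for Pre-Norm and QK-Norm, and $|D_i^O|=\sqrt{dm}$ for QKV-Norm. In the first two schemes, $|D_i^V|=\sqrt d\|W_O\|_F$. The allowed vectors $u$ are dense in the sphere. This proves (c), and hence (b) for these entries.

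For the other entries, let $\phi_0=\lfloor s/2\rfloor/s\in[1/3,1/2]$. Call signs *balanced* if a fraction $\phi_0$ of them are positive. Their variance is $4\phi_0(1-\phi_0)\ge8/9$.

**Pre-Norm Queries.** Choose top left singular vectors $b,b'$ of $B,W_K$ with $\langle b,b'\rangle\ge0$, and let $u=(b+b')/|b+b'|$. Its inner product with each of them is at least $1/\sqrt2$. Hence $|B^\top u||W_K^\top u|\ge\|B\|_2\|W_K\|_2/2$.

Take $\lfloor s/2\rfloor$ tokens equal to $u$ and the rest equal to $z$. Each row with token $z$ has uniform attention, so (4) gives
$$|D_i^Q|=\sqrt{d^3/m}\;\phi_0(1-\phi_0)|B^\top u||W_K^\top u|\ge U_Q/9.$$
There are at least $s/2$ such rows, so $G_Q\ge\sqrt s\,U_Q/13$.

**Pre-Norm Keys.** Let $b$ be a top left singular vector of $W_Q$, and let $a$ be as in (8). These vectors are orthogonal. Take $u_j=(b+\epsilon_ja)/\sqrt2$ with balanced signs. All keys coincide, so attention is uniform. By (4),
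$$|D_i^K|\ge\sqrt{d^3/m}\cdot\frac12\cdot\frac89\,|B^\top a|\cdot\frac{\|W_Q\|_2}{\sqrt2}\ge\frac\alpha4U_K.$$

**Normalized Queries.** Apply Lemma 3 with balanced signs, $q_j=e_1$, $k_j=\epsilon_je_2$ and $y_j=\epsilon_jy$. Attention is uniform, and (5) gives $|D_i^Q|\ge\frac89\beta|y|\rho_i^Q$. Thus $G_Q\ge\frac89\sqrt s\,\beta|y|N_Q$, which suffices for both schemes.

**Normalized Values.** Let $J$ index the $n=\lceil s/\Lambda\rceil$ largest entries of $\rho^V$. Since $n/s\le2\max(1/\Lambda,1/s)$, (2) gives $M_{n/s}(\rho^V)\ge N_V/2$.

Choose a unit vector $v$ minimizing $|W_O^\top v|$. As $m\ge2$, we have $\|W_O^\top P(v)\|_F^2\ge\|W_O\|_F^2/2$. Apply Lemma 3 with $q_j=e_1$, $v_j=v$ and $\zeta_j=1$, taking $k_j=e_1$ on $J$ and $k_j=-e_1$ elsewhere.

Every row gives $J$ the mass $n\Lambda/(n\Lambda+s-n)\ge1/2$, spread uniformly. Contracting the factor $u_j$ in (3) with $z$ gives
$$|D_i^V|\ge\sqrt m\cdot\frac12M_{n/s}(\rho^V)\cdot\frac12\cdot\frac{\|W_O\|_F}{\sqrt2}\ge\frac{U_V}{12}.$$

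**Normalized Keys.** Let $t$ attain the maximum defining $N_K$. We may take $t\ge1/s$, because $M_t$ is constant below $1/s$ and $\omega$ increases. Put $n=\min(\lceil ts\rceil,\lfloor s/2\rfloor)$, so that
$$ts/3\le n\le2ts,\qquad s/2\le s-n\le s.$$
Let $J$ index the $n$ largest entries of $\rho^K$. Set $\epsilon_j=1$ on $J$ and $\epsilon_j=-1$ elsewhere.

Let $h=\log(1/t)/L\in[0,1)$ and $k=he_1+\sqrt{1-h^2}\,e_2$. Then $|P(k)e_1|^2=1-h^2\ge1-h=\omega(t)^2$. Apply Lemma 3 with
$$q_j=e_1,\qquad k_j=\epsilon_jk,\qquad y_j=\epsilon_jy,\qquad\zeta_j=\epsilon_j.$$
Every row gives $J$ the same mass $\phi$, where
$$\frac\phi{1-\phi}=\frac n{s-n}e^{2\beta h}=\frac n{s-n}\cdot\frac{e^{-h}}t\in\Big[\frac1{3e},4\Big].$$
Therefore $\phi(1-\phi)\ge1/11$.

Contract the factor $u_j$ in (6) with $z$. Since $S_i=(2\phi-1)y$ and $P(k_j)=P(k)$, every term is a nonnegative multiple of $y\otimes P(k)e_1$. Keep only the terms in $J$, where $y_j-S_i=2(1-\phi)y$. Using (2),
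$$|D_i^K|\ge\beta\,\phi(1-\phi)\,|y|\,\omega(t)\,M_{n/s}(\rho^K)\ge\frac{\beta|y|N_K}{22}.$$
Substituting $|y|=Y$ or $|y|=\alpha Y/8$ completes (b). ∎

## C Gradient Analysis for Noisy Tokens

### C.1 Theorem 3

An input is *$\tau$-noisy*, for $0<\tau\le1$, if each token has law $\mathcal N(\mu_j,\tau^2I_d)$ with $|\mu_j|\le\sqrt d$. The joint law is arbitrary and the weights are fixed. Bounds with a zero denominator are vacuous.

**Lemma 4.** *For such a token $x$, any $W\in\mathbb R^{d\times m}$ and any integer $2\le p<m$,*
$$\Big(\mathbb E\frac{|x|^p}{|W^\top x|^p}\Big)^{1/p}\le\frac{5\sqrt d}{\tau F_p(W)}.$$

**Theorem 3.** *Let $r$ be as in Section 4.2.*

*(a) For all weights and all $\tau$-noisy inputs, the bounds of Theorem 2(a) hold for $(\mathbb EG_\bullet^2)^{1/2}$ after the replacements*
$$N_Q\to\frac{5\sqrt d}{\tau F_2(W_Q)},\qquad N_K\to\frac{5e\sqrt d}{\tau F_r(W_K)},\qquad N_V\to\frac{5e\sqrt d}{\tau F_r(W_V)}.$$

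*(b) Let $m\ge4$ and let $s$ be even. For QKV-Norm, $F_2(W_Q)$ cannot be replaced by $F_1(W_Q)$ with any constant. If the key or value bound holds with $F_p$ in place of $F_r$ and a constant $C$ in place of $5e$, then*
$$p\ge c_C\min(\log s,\sqrt m),$$
*for $p\ge1$, where $c_C>0$ depends only on $C$.*

**Remark 2.** Part (a) also holds under any fixed mask with nonempty rows, including the causal mask. Its proof, like that of Theorem 2(a), applies to each row and the tokens visible to it.

### C.2 Proof of Lemma 4

Assume $F_p(W)>0$. We use
$$|W^\top x|^{-p}=\frac1{\Gamma(p/2)}\int_0^\infty t^{p/2-1}e^{-t|W^\top x|^2}\,\mathrm dt.$$
Let $\Sigma=(I+2t\tau^2WW^\top)^{-1}\preceq I$. Completing the square shows that $e^{-t|W^\top x|^2}$ times the density of $\mathcal N(\mu,\tau^2I)$ is at most $\sqrt{\det\Sigma}$ times the density of $\mathcal N(\Sigma\mu,\tau^2\Sigma)$. Under the latter law, the $L^p$ norm of $|x|$ is at most $\sqrt d+\tau\sqrt{d+p}\le\frac52\sqrt d$.

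Put $\theta=F_p(W)^2/(p+1)$. Then $\sum_i\min(1,\sigma_i^2/\theta)\ge p+1$. Indeed, if $\sigma_{p+1}^2\ge\theta$, the first $p+1$ terms suffice. Otherwise the terms with $i>p$ sum to $p+1$. Concavity and monotonicity of the logarithm give
$$\log\det\Sigma^{-1}\ge\sum_i\min(1,\sigma_i^2/\theta)\log(1+2t\tau^2\theta)\ge(p+1)\log(1+2t\tau^2\theta).$$
Evaluating the resulting beta integral,
$$\mathbb E\frac{|x|^p}{|W^\top x|^p}\le\Big(\frac52\sqrt d\Big)^p\frac{\sqrt\pi\,(2\tau^2\theta)^{-p/2}}{\Gamma((p+1)/2)}\le\Big(\frac{5\sqrt d}{2\tau F_p(W)}\Big)^p\frac{e^{(p+1)/2}}{\sqrt2}.$$
The second step uses $\Gamma(a)\ge\sqrt{2\pi}\,a^{a-1/2}e^{-a}$. The last factor is at most $2^p$ for $p\ge2$. ∎

### C.3 Proof of Theorem 3

**Upper Bounds.** For $N_Q$, apply Lemma 4 with $p=2$. For $\bullet\in\{K,V\}$, equation (1) and Jensen's inequality give
$$N_\bullet^r\le M_{1/\Lambda}(\rho^\bullet)^r\le\frac{\min(s,\Lambda)}s\sum_j(\rho_j^\bullet)^r.$$
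Take expectations and apply Lemma 4 with $p=r$; if $r\ge m$, the claim is vacuous. Since $\min(s,\Lambda)^{1/r}\le e$ and $r\ge2$, this proves (a).

**The Input Law.** Let $\tau=1$ and let $W_O$ have orthonormal rows. Regard $\mathbb R^m$ as a subspace of $\mathbb R^d$. For $2\le n\le m-2$, let $\mathcal V=\mathrm{span}(e_3,\dots,e_{n+2})$, with orthogonal projection $\Pi_{\mathcal V}$. Take the tokens in pairs,
$$x_{l,\pm}=b_1e_1\pm(b_2e_2+R_lw)+g,\qquad l=1,\dots,s/2.$$
Here $b_1,b_2\sim\mathcal N(\sqrt{d/2},1)$, $R_l\sim\chi_n$, $w$ is uniform on the unit sphere of $\mathcal V$, and $g$ is standard Gaussian on the remaining coordinates. All these variables are independent. This input is $1$-noisy.

**Queries.** Take $n=2$, $W_Q^\top x=\Pi_{\mathcal V}x$ and $W_K^\top x=W_V^\top x=\langle x,e_2\rangle e_2$. Attention is uniform, and (5) gives $|D_i^Q|=m\rho_i^Q\ge m|b_1|/R_l$ for a token in pair $l$. Since $\mathbb E\chi_2^{-2}=\infty$, we have $\mathbb EG_Q^2=\infty$, although $F_1(W_Q)=1$.

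**Keys and Values.** Put $H=\min(s,e^{\beta/6})$ and $\delta=\sqrt{2n}\,H^{-1/n}$. Take
$$W_Q^\top x=\langle x,e_1\rangle(e_1+e_2),\qquad W_K^\top x=\delta\sqrt{2/d}\,\langle x,e_1\rangle e_1+\Pi_{\mathcal V}x,\qquad W_V^\top x=\Pi_{\mathcal V}x.$$
Rescaling the $\chi_n$ density and applying Markov's inequality gives
$$\Pr(R_l\le\delta)\ge H^{-1}\Pr(R_l\le\sqrt{2n})\ge1/(2H).$$
The number $Z$ of pairs with $R_l\le\delta$ is binomial, with mean at least $s/(4H)\ge1/4$. By the Paley–Zygmund inequality, $\Pr(Z\ge\mathbb EZ/2)\ge1/20$. Each of $b_1,b_2$ lies in $[\sqrt{d/2},\sqrt{2d}]$ with probability at least $1/3$. We work on the intersection of these three events, which has probability at least $1/180$.

Let $\delta'=\delta b_1\sqrt{2/d}\in[\delta,2\delta]$. In every row, both tokens of pair $l$ have logit
$$\beta\delta'\big/\sqrt{2(\delta'^2+R_l^2)}.$$
This is at least $\beta/2$ if $R_l\le\delta$, and at most $\beta/3$ if $R_l>4\delta$. At least $s/(4H)$ tokens are of the first kind, and $e^{\beta/6}\ge H$. So the tokens with $R_l\le4\delta$ receive mass at least $1/5$. Their key and value projections have length at most $5\delta$. Consequently,
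$$\sum_j\frac{A_{ij}}{|W_\bullet^\top x_j|}\ge\frac1{25\delta},\qquad\bullet\in\{K,V\}.$$

Note that $\rho_j^\bullet u_j=x_j/|W_\bullet^\top x_j|$. Pairing (3) with the unit tensor $e_1\otimes W_O^\top/\sqrt m$ gives $|D_i^V|\ge(m-1)b_1/(25\delta)$.

For keys, we have $S_i=0$, $y_{l,\pm}=\pm\sqrt m\,W_O^\top w$ and $\langle P(k_j)q_i,e_2\rangle=1/\sqrt2$. Pairing (6) with $W_O^\top w\otimes e_2\otimes e_2$ gives $|D_i^K|\ge mb_2/(25\sqrt2\,\delta)$. Hence, for an absolute constant $c>0$,
$$(\mathbb EG_\bullet^2)^{1/2}\ge c\,m\sqrt{sd/n}\;H^{1/n},\qquad\bullet\in\{K,V\}.\tag{9}$$

If $2p\le m-2$, choose $n=2p$. Both $W_K$ and $W_V$ have $n$ singular values equal to $1$, so $F_p(W_\bullet)\ge\sqrt p$. The assumed upper bound is then at most $10Cm\sqrt{sd/p}$. Comparing with (9) gives $H^{1/(2p)}\le10\sqrt2\,C/c$, so $\log H=O_C(p)$. If $2p>m-2$, then $\log H\le\sqrt m/6\le p$ directly. This proves (b). ∎

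## D Growth under Gradient Descent

### D.1 Theorem 4

A *training step* takes an input and a loss $\frac1s\sum_i\mathcal L_i(S_i)$, where each $\mathcal L_i$ is differentiable and $1$-Lipschitz. It updates all four weights by gradient descent with step size $\eta$. The *activation size* of a head is the supremum of all $|\ell_{ij}|$ and $|S_i|$ over inputs. Let $\mathcal A_T$ be the supremum of this size over all sequences of $T$ training steps.

**Theorem 4.** *Fix generic initial weights, $\eta>0$, and a length $s$ divisible by $4$. As $T\to\infty$,*
$$\mathcal A_T=\begin{cases}e^{\Theta(T^2)}&\text{for Pre-Norm},\\ e^{\Theta(T)}&\text{for QK-Norm},\\ \Theta(T)&\text{for QKV-Norm}.\end{cases}$$
*The constants may depend on $d$, $m$, $\eta$ and the initial weights.*

### D.2 Proof of Theorem 4

**Upper Bounds.** A step changes $W_\bullet$ by at most $\eta G_\bullet/\sqrt s$ in Frobenius norm, so Theorem 2(a) applies. For QKV-Norm, $\|W_O\|_F=O(T)$ and the logits are at most $\beta$ in absolute value. This gives $\mathcal A_T=O(T)$.

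In the other two schemes, $\|W_V\|_F+\|W_O\|_F$ grows by a factor of at most $1+\eta d$ per step. Thus $\|B\|_2\le e^{O(T)}$, which settles QK-Norm. For Pre-Norm, $\|W_Q\|_F+\|W_K\|_F$ grows by a factor of at most $1+\eta\sqrt{d^3/m}\,\|B\|_2\le e^{O(T)}$ per step. Hence $\mathcal A_T\le e^{O(T^2)}$.

For the lower bounds, a *constant step* $(u,o)$ has all tokens equal to $u$ and all losses equal to $-\langle o,S_i\rangle$, for unit vectors $u,o$. It leaves $W_Q$ and $W_K$ unchanged, since $y_j=S_i$. Unused steps have zero loss.

**QKV-Norm.** Choose unit vectors $v,o$ with $W_Oo=\|W_O\|_2v$, and an allowed token $u$ with value direction $v$. In the constant step $(u,o)$, the gradient in $W_V$ vanishes because $P(v)W_Oo=0$. The step adds $\eta\sqrt m\,vo^\top$ to $W_O$, which preserves this condition. After $T$ steps, $|S_i|\ge\eta mT$.

**Growing the Values.** Consider Pre-Norm or QK-Norm, and let $n=\lfloor(T-1)/4\rfloor$. Choose orthonormal $o_1,o_2\in\ker W_O$. Choose orthonormal tokens $f_1,f_2$ with nonzero query and key projections and linearly independent value projections.

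Put $a_l=W_V^\top f_l$, $b_l=W_Oo_l$ and $c=\eta\sqrt d$, and let $a_l^0$ be the initial value of $a_l$. Initially $b_l=0$. The constant step $(f_l,o_l)$ maps $(a_l,b_l)$ to $(a_l+cb_l,\,b_l+ca_l)$ and leaves the other pair fixed. After $n$ steps of each type,
$$f_l^\top Bo_{l'}=\tfrac14\big((1+c)^{2n}-(1-c)^{2n}\big)\langle a_l^0,a_{l'}^0\rangle.$$
The Gram matrix on the right is positive definite. Therefore
$$|B^\top w|\ge e^{\Omega(n)}\quad\text{for every unit }w\in\mathcal F:=\mathrm{span}(f_1,f_2).\tag{10}$$
Taking all tokens equal to $f_1$ proves the lower bound for QK-Norm.

**Growing the Logits.** Continue with Pre-Norm. Suppose that unit vectors $x\in\mathbb R^d$ and $w\in\mathcal F$ satisfy
$$W_K^\top x=W_V^\top x=0,\qquad\langle W_Q^\top x,W_K^\top w\rangle=0.$$
A *balanced step* $(x,w)$ uses $s/4$ copies of each of $x,-x,w,-w$. On rows with token $x$, its loss is $-\langle o,S_i\rangle$ with the fixed vector $o=B^\top w/|B^\top w|$. On other rows its loss is zero.

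Rows with token $x$ have uniform attention and $\sum_jA_{ij}u_j=0$. So $W_V$ and $W_O$ do not move, and (10) persists. By (7), the other updates are
$$W_Q\leftarrow W_Q+\kappa\,xw^\top W_K,\qquad W_K\leftarrow W_K+\kappa\,wx^\top W_Q,\qquad\kappa=\frac\eta8\sqrt{d^3/m}\,|B^\top w|.$$
By (10), $\kappa\ge\kappa_0$ for some $\kappa_0=e^{\Omega(n)}$ independent of $w$.

Start with $w=f_1$ and repeat the following round $n$ times.

1. Choose a unit vector $x$ in the kernel of the current $\mathbf W^\top$, and take the balanced step $(x,w)$. It leaves $W_K$ fixed and makes $W_Q^\top x=\kappa W_K^\top w$.
2. Since $\dim\mathcal F=2$, there is a unit $w'\in\mathcal F$ with $W_K^\top w'\perp W_Q^\top x$. Take the balanced step $(x,w')$. It adds to $W_K^\top w'$ an orthogonal vector of length at least $\kappa_0|W_Q^\top x|$. Replace $w$ by $w'$.

Each round multiplies $|W_K^\top w|$ by at least $\kappa_0^2$. After $n$ rounds, $|W_K^\top w|\ge e^{\Omega(n^2)}$. One more application of the first step produces a logit of at least $(d/\sqrt m)\,\kappa_0|W_K^\top w|^2$ between $x$ and $w$. We have used $4n+1\le T$ steps, so $\mathcal A_T\ge e^{\Omega(T^2)}$. ∎

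## E Limitations

First, like [1, Theorem 2], our results concern a single head with unit gains and no smoothing constant. A smoothing constant caps the blow-up near the kernel for bounded tokens. Second, the lower bounds are for unmasked attention. Those of Theorem 2 require generic weights and profiles above $2/\gamma$, and three of them carry the factor $\alpha$. Third, Theorem 4 concerns plain gradient descent on worst-case data. It does not predict typical growth under AdamW with clipping, and we report no experiments.
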